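# Bilinear Factor Matrix Norm Minimization under Unknown Noise: Recovery Guarantees and Optimality of the Exponent 1/2

Claude

*Autonomous unpublished manuscript*

**Abstract.** Residuals in low-level vision are sharply peaked and heavy-tailed, and their distribution is rarely known. Shang, Cheng, Liu, Luo and Lin proposed two robust PCA models for such data, which pair an $\ell_p$ loss with a factorized Schatten-$p$ penalty for $p=1/2$ and $p=2/3$. They asked how many observations these models need. We answer this question for every symmetric unimodal noise law, with a regularization parameter that does not depend on the noise. We then show that the exponent $1/2$ is statistically distinguished. Up to logarithmic, spread and conditioning factors in the sample size, the $\ell_{1/2}$ model is optimal for all Gaussian scale mixtures simultaneously, even against estimators that know the mixture. In general the comparison lets the data be perturbed at the level of the error itself. For regular laws, including all hyper-Laplacians, no perturbation is needed. No other exponent in $(0,1]$ has the same guarantee. Finally, a polynomial-time continuation method built on the same loss attains this accuracy in every entry, at a cost polynomial in the rank.

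## 1 Introduction

Splitting a data matrix into a low-rank part and a residual is a basic step in background modeling, image alignment and inpainting [1], [2]. The residual usually mixes entries of very different quality: some are almost exact, some carry sensor noise, and some are gross outliers. Its histogram is often described by a hyper-Laplacian density proportional to $e^{-k|x|^\alpha}$ [3], which suggests an $\ell_p$ loss with $p<1$. The values $1/2$ and $2/3$ are popular because their thresholding operators have closed forms [3], [4].

Shang *et al.* [1] combined these losses with factorized Schatten quasi-norms. Their models, $(\mathrm{S+L})_{1/2}$ and $(\mathrm{S+L})_{2/3}$, outperformed convex robust PCA (RPCA) on sparse outliers, dense noise and missing data. They left open how many observations guarantee recovery, and how the models compare in theory with convex ones.

Classical statistics suggests that no fixed loss should work well in all these settings, because the efficient loss is the negative log-density of the noise. We show that, for Gaussian scale mixtures, $|x|^{1/2}$ is nearly efficient for every law at once. The reason is an inequality. If $\xi$ is standard normal and $s$ is an independent random scale, the Fisher information of $s\xi$ is at most
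$$8\,(\mathbb E s^{-3/2})^2\big/\,\mathbb E s^{-1}.$$
Up to a logarithm, this is the squared curvature of the expected $\ell_{1/2}$ loss divided by the variance of its score.

Our contributions are the following.

1. We bound the error of every global minimizer of both models, with missing entries and without moment assumptions (Theorem 1). When the factor width, spread and condition number are polylogarithmic, $n\,\mathrm{polylog}\,n$ observations give exact recovery under any constant corruption rate below one.
2. We prove a matching lower bound for $p=1/2$ and each individual Gaussian scale mixture (Theorem 2).
3. We show that every other exponent, including the convex choice $p=1$, loses a power of $n$ (Theorem 3).
4. We give a polynomial-time algorithm with an entrywise guarantee (Theorem 4).

## 2 Related Work

Let $D=L^*+W\in\mathbb R^{n\times n}$, where $L^*$ has rank $r$. The entries are observed on a set $\Omega$ containing $N$ entries per row on average. A general RPCA model is
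$$\min_{L,S}\ \lambda\|L\|_{S_{p'}}^{p'}+\|\mathcal P_\Omega(S)\|_{\ell_p}^p,\qquad\text{s.t. } L+S=D .$$

### 2.1 Convex Models

For $p=p'=1$, Candès *et al.* [2] proved exact recovery under a constant corruption rate. For errors with random signs, Chen *et al.* [5] require only a fraction of about $(r/N)^{1/2}$ of the observations to be clean. Dense noise is treated in [6], and a variant that needs no knowledge of the noise level is given in [7].

### 2.2 Non-Convex Models

Liu *et al.* [8] showed that the true matrix gives a local minimum of the Frobenius/nuclear penalty in noiseless completion. Error bounds for stationary points of related penalized problems appear in [9], [10]. We know of no global recovery theorem for the two models of [1]. Table 1 compares the thresholds proved here with the convex one.

**Table 1.** Fraction of clean observations for exact recovery, ignoring logarithmic, spread and conditioning factors.

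| Loss | Sufficient | Insufficient when $r=1$, $N=n$ (Theorem 3) |
|---|---|---|
| $\ell_1$ | $(r/N)^{1/2}$ [5] | $n^{-1/2}$ |
| $\ell_{2/3}$ | $(r/N)^{2/3}$ (Theorem 1) | $n^{-2/3}$ |
| $\ell_{1/2}$ | $(r/N)^{3/4}$ (Theorem 1) | $n^{-3/4}$ |
| $\ell_p$, $p<1/2$ | not studied here | $n^{-(2-p)/(3-2p)}$ |

### 2.3 Adaptation to Unknown Noise

Applying the score function entrywise improves PCA when the noise density is known [11]. Montanari *et al.* [12] estimate this function from the data, assuming a smooth density with finite variance and finite Fisher information. The use of smoothed Fisher information as a finite-sample benchmark is due to Gupta *et al.* [13].

For a scalar mean observed with unknown variances, Liang and Yuan [14] and Compton and Valiant [15] determined the minimax rate up to logarithms. It has a transition at $n^{1/4}$ accurate samples. Adaptive estimators for scale mixtures and related classes are given in [16], [17], and regression is studied in [18]. These methods search over scales or learn the noise law, and Kao *et al.* [19] select an exponent $p\ge2$ from the data. Lai and Lee [20] describe the asymptotics of $\ell_p$ regression for a fixed law. Our point is that one fixed loss, already in use, adapts by itself.

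## 3 Recovery by Bilinear Factor Matrix Norm Minimization

In this section, we define a resolution limit for each noise law and show that the two models attain it. We then prove that the limit for $p=1/2$ is optimal, and that other exponents miss it.

### 3.1 Problem Formulations

Let $L=F_1F_2^T$ with $F_1,F_2\in\mathbb R^{n\times d}$. The models of [1] minimize
$$\tfrac\lambda2\big(\|F_1\|_*+\|F_2\|_*\big)+\|\mathcal P_\Omega(D-L)\|_{\ell_{1/2}}^{1/2},\qquad \tfrac\lambda3\big(\|F_1\|_F^2+2\|F_2\|_*\big)+\|\mathcal P_\Omega(D-L)\|_{\ell_{2/3}}^{2/3}.$$
The minima of the two penalties over factorizations of $L$ are $\lambda\sum_i\sigma_i(L)^{1/2}$ and $\lambda\sum_i\sigma_i(L)^{2/3}$ [1, Theorems 1 and 2]. Hence the optimal matrices $L$ are the solutions of
$$\min_{\operatorname{rank}X\le d}\ \lambda\Phi(X)+\sum_{(i,j)\in\Omega}|D_{ij}-X_{ij}|^p,\qquad \Phi(X)=\sum_i\sigma_i(X)^p. \tag{1}$$
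Except in Section 3.4, $p\in\{1/2,2/3\}$.

Each position belongs to $\Omega$ independently with probability $\rho$, and $N=\rho n$. The entries of $W$ are independent copies of $s\xi$, and are independent of $\Omega$. Here $s\ge0$ has an arbitrary law, and $\xi$ is independent of $s$ and either standard normal or uniform on $[-1,1]$. The first choice gives all Gaussian scale mixtures. By Khintchine's theorem, the second gives all symmetric unimodal laws. Entries with $s=0$ are clean.

Let $L^*=U\Sigma V^T$ be a compact SVD with $r\ge1$. Put $\kappa=\sigma_1/\sigma_r$ and $\Lambda=\log(8n)$. We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_\infty$ for the largest absolute entry, and $c,C$ for positive absolute constants.

**Definition 1.** For $\mu\ge1$, the matrix $L^*$ is *$\mu$-spread* if $\|U_I\|^2,\|V_I\|^2\le\mu(r+|I|)/n$ for every set $I$ of row indices.

Uniformly random subspaces have $\mu=O(\log n)$ with high probability. The usual incoherence condition with parameter $\mu_0$ implies this condition with $\mu=\mu_0r$.

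**Definition 2.** Put $m(0)=v(0)=0$, and for $u>0$ put
$$m(u)=u^p\,\mathbb E\min(1,u/s)^{2-p},\qquad v(u)=u^{2p}\,\mathbb E\min(1,u/s)^{2-2p},\qquad \mathcal J_p(u)=\frac{m(u)^2}{v(u)}.$$
The *resolution limit* is $\tau_p(\delta)=\sup\{u>0:\mathcal J_p(u)\le\delta\}$, with $\sup\emptyset=0$.

Lemma 1 below shows that $\mathcal J_p(u)$ acts as the signal-to-noise ratio with which one observation reveals an error of size $u$ to the $\ell_p$ loss.

**Property 1.** *The functions $m$ and $v$ are nondecreasing and concave in $u^2$, and $m(u)/u^p$ is nondecreasing. There is a measure $\nu$ on $(0,\infty)$ with $m(u)=\int\min(u,t)^2\,d\nu(t)$. With $q=(2-2p)/(2-p)$,*
$$u^pm(u)\le v(u)\le u^{2-2q}m(u)^q,\qquad \big(m(u)/u^p\big)^{2/(2-p)}\le\mathcal J_p(u)\le m(u)/u^p. \tag{2}$$

*Proof.* For fixed $s$, both integrands are minima of increasing concave functions of $u^2$. A continuous nondecreasing concave function that vanishes at zero and grows sublinearly is a mixture of the functions $x\mapsto\min(x,y)$. The bounds on $v$ follow by comparing exponents and by Jensen's inequality. They imply the bounds on $\mathcal J_p$. ∎

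### 3.2 Recovery Guarantee

**Theorem 1.** *There are absolute constants $C_0,C_1$ with the following property. Let $L^*$ be $\mu$-spread, let $d\ge r$, and put*
$$\theta=\frac{d\mu\kappa\Lambda}{\mathbb E\min\{1,\sigma_r/(ns)\}},\qquad \Gamma=(\mu\kappa\Lambda)^{C_1},\qquad \tau=\tau_p(\Gamma r/N).$$
*Suppose that $N\ge\theta^{C_0}$ and $\lambda=n^{1-p}N^{5/12}$. With probability at least $1-n^{-2}$, every global minimizer $\widehat L$ of (1) satisfies*
$$\sum_{(i,j):\ |\widehat L_{ij}-L^*_{ij}|>\tau}|\widehat L_{ij}-L^*_{ij}|^p\ \le\ \frac{n^2\tau^p}{\mu\Lambda}.$$
*In particular, at most $n^2/(\mu\Lambda)$ entries have error above $\tau$, and $\widehat L=L^*$ if $\tau=0$.*

The denominator of $\theta$ is bounded below as soon as a constant fraction of the noise scales are at most $\sigma_r/n$. The remaining scales are unrestricted. The accuracy depends on the true rank $r$ and not on the width $d$.

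Our $\lambda$ is larger than the value $\sqrt n$ used in [1], and some increase is necessary. Take $\rho=1$, $d>r$ and a constant fraction of standard normal outliers. Moving one row of $W$ into $L$ saves order $n$ in the loss and costs $O(\lambda n^{p/2})$ in the penalty. Exact recovery therefore requires $\lambda\ge cn^{1-p/2}$.

The proof uses the noise only through the next lemma, in which $W$ denotes a single entry.

**Lemma 1.** *For real $h,h'$ with $u=|h-h'|$, and for $y>0$,*
$$\mathbb E\big(|W-h|^p-|W|^p\big)\ge c\,m(|h|),\qquad \mathbb P\Big(\big||W-h|^p-|W-h'|^p\big|>y\Big)\le v(u)/y^2 .$$

*Proof.* The function $g(h)=\mathbb E(|\xi-h|^p-|\xi|^p)$ is even. It is nondecreasing in $|h|$ by unimodality, and is asymptotic to $|h|^p$. Moreover, $g''(0)$ equals $p\,\mathbb E|\xi|^p$ in the normal case and $p$ in the uniform case. Thus $g(h)\ge c\min(|h|^p,h^2)$. Rescaling by $s$ gives the first bound.

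The difference in the second bound is at most $\min(u^p,u|W-h|^{p-1})$. If it exceeds $y$, then $u^p>y$ and $|W-h|<(u/y)^{1/(1-p)}$. The density of $\xi$ is at most $1/2$, and $2-2p\le1$. So when $u^p>y$, the probability given $s$ is at most
$$\min\{1,(u/y)^{1/(1-p)}/s\}^{2-2p}\le y^{-2}\min(u^{2p},u^2s^{2p-2}).$$
Average over $s$. ∎

Theorem 1 is proved in Appendices A–C. The main difficulty is an error concentrated on a few rows, which a bound over all rank-$d$ matrices cannot resolve. We handle it by charging each row only for its own $r$ parameters.

### 3.3 Optimality of the $\ell_{1/2}$ Model

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $\xi$ be normal, and let $L^*$ be $\mu$-spread with $r\le n/(8\mu)$. Let $t>0$ satisfy $\mathcal J_{1/2}(t)\le c_0r/N$, and assume either that*

*(a) $\int_0^t\mathcal J_{1/2}(u)\,du/u\le c_0r/N$, or that*

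*(b) independent $\mathcal N(0,t^2)$ noise is added to each observation.*

*Generate the data from $L=L^*+\sqrt n\,BV^T$, where $B\in\mathbb R^{n\times r}$ has independent $\mathcal N(0,(300t)^2/r)$ entries. Then every estimator $\widehat L$, even one that knows $L^*$ and the noise law, satisfies*
$$\mathbb E\,\#\{(i,j):|\widehat L_{ij}-L_{ij}|>t\}\ge n^2/(32\mu).$$

Case (b) applies to every mixture, with $t=\tau_{1/2}(c_0r/N)$ whenever this number is positive. The added noise does not harm the model: it lowers $\mathcal J_{1/2}(u)$ by at most a factor of $3$ for $u\ge t$. Appendix D checks that $L$ also inherits the hypotheses of Theorem 1. Thus the two theorems give the same error at sample sizes that differ by a power of $\mu\kappa\Lambda$. Case (a) removes the added noise when $\mathcal J_{1/2}$ behaves like a power near zero.

The key step is the inequality from the introduction.

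**Lemma 2.** *Let $\xi$ be normal and let $s$ be bounded away from zero. The density $f$ of $s\xi$ satisfies*
$$\int f'^2/f\le8\,(\mathbb Es^{-3/2})^2/\mathbb Es^{-1}.$$
*Consequently, for any law of $s$, the Fisher information $\mathcal I_u$ of $W+\mathcal N(0,u^2)$ satisfies $u^2\mathcal I_u\le12\,\mathcal J_{1/2}(u)$.*

*Proof.* Put $a=\mathbb Es^{-1}$ and $b=\mathbb Es^{-3/2}$. Let $s_0$ be a median of the law of $s$ reweighted by $s^{-1}/a$. Write $\varphi_s$ for the $\mathcal N(0,s^2)$ density. Split $f=f_1+f_2$ into the parts with $s\le s_0$ and $s>s_0$.

The components with scale at least $s_0$ give $f(x)\ge\frac a2\varphi_1(x/s_0)$. Hence $f\ge\frac{as}2\varphi_s$ for each $s\le s_0$, and $\int\varphi_s'^2/f\le2/(as^3)$. Minkowski's inequality yields $\int f_1'^2/f\le2b^2/a$.

By the Cauchy–Schwarz inequality,
$$\int f_2'^2/f\le\mathbb E\big[s^{-2}\mathbf 1_{s>s_0}\big]\le a/(2s_0)\le2b^2/a,$$
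where the last step uses $b\ge a/(2\sqrt{s_0})$. The first claim follows from $f'^2\le2f_1'^2+2f_2'^2$.

For the second claim, use the scale $\tilde s=\sqrt{s^2+u^2}$. It satisfies $2^{-1/2}\min(1,u/s)\le u/\tilde s\le\min(1,u/s)$. ∎

### 3.4 Other Exponents

Put $\beta(p)=(2-p)/(3-2p)$ for $0<p\le1/2$, and $\beta(p)=1-p/2$ for $1/2\le p\le1$. This function has a unique maximum, $\beta(1/2)=3/4$.

**Theorem 3.** *Fix $0<p\le1$. Let $L^*$ be the all-ones matrix, observed in full. Let each $W_{ij}$ be zero with probability $\varepsilon\le n^{-\beta(p)}$ and standard normal otherwise. With probability tending to one, some rank-one matrix has both a smaller $\ell_p$ loss and a smaller singular value than $L^*$.*

So the $\ell_p$ model fails for every $\lambda$, every $d$ and every monotone spectral penalty. If $p\ne1/2$ and $\varepsilon=n^{-\beta(p)}$, then (2) gives $\tau_{1/2}(\Gamma/n)=0$ for large $n$. On the same data, $(\mathrm{S+L})_{1/2}$ with any fixed width is exact.

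*Proof.* Constants here depend on $p$. Let $t=n^{-1/2}$ if $p\ge1/2$, and $t=n^{-1/(3-2p)}$ otherwise. Then $t^{2-p}=n^{-\beta(p)}$ and $nt^4=\max(t^2,t^{1+2p})$.

Multiply row $i$ of $L^*$ by $1-t$. This lowers the singular value. It changes the loss by a sum of $n$ independent copies of $\zeta=|W+t|^p-|W|^p$.

We have $|\zeta|\le t^p$ and $0\le\mathbb E\zeta\le\varepsilon t^p+Ct^2\le Ct^2$. The events $W\in[1,2]$ and $W\in(0,t]$ give $\mathbb E\zeta^2\ge c(t^2+t^{1+2p})$. The sum therefore has mean at most $Cnt^2$ and standard deviation at least $cnt^2$.

The Berry–Esseen error is at most $Ct^p/(nt^2)=Cn^{\beta(p)-1}$, which tends to zero. So the sum is negative with probability at least $c$. The $n$ rows are independent, and the claim follows. ∎

## 4 Optimization Algorithm

Theorem 1 concerns global minimizers of a non-convex problem. We now show that comparable accuracy can be computed. The method takes one Newton-type step on each of a sequence of smoothed $\ell_{1/2}$ losses, in the spirit of graduated non-convexity. It restores low rank by the generalized Nyström formula [23].

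In this section $\xi$ is normal. Put $\phi(x)=\mathbb E|x+\xi|^{1/2}$ and $\psi_u(x)=u^{-1/2}\phi'(x/u)$.

**Algorithm 1.** Continuation for the $\ell_{1/2}$ loss.

**Input:** $\mathcal P_\Omega(D)$, the rank $r$, an integer $T\ge1$, and numbers $\vartheta\ge r\mu\kappa\Lambda$ and $b$ with $\|L^*\|_\infty\le b\le\vartheta\sigma_r/n$.

**Initialize:** $X=0$ and $\eta=\vartheta^{-C_2}$. Independently assign each observed entry to one of the batches $\Omega_0,\dots,\Omega_T$, each with probability $\eta/(T+1)$, or else discard it.

**For** $k=0,\dots,T$:

1. Set $t=b\min(1,2^{1-k})$ and $u=t/\eta$.
2. Set $\widehat g=n^{-2}\sum_{\Omega_k}\psi_u'(D_{ij}-X_{ij})$ and $Z=X+\widehat g^{-1}\mathcal P_{\Omega_k}\psi_u(D-X)$.
3. If $k=0$, let $\widehat U,\widehat V$ hold the top $r$ singular vectors of $Z$. Set to zero their rows of norm above $\sqrt{8\vartheta/n}$.
4. If $k\ge1$, compute $X'=Z\widehat V(\widehat U^TZ\widehat V)^{-1}\widehat U^TZ$. Clip the entries of $X'-X$ to $[-t,t]$ and add the result to $X$. If a quantity is undefined, leave $X$ unchanged.

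**Output:** $X$.

**Theorem 4.** *There are absolute constants $C_2,C_3$ such that, for every $\mu$-spread $L^*$ and every law of $s$, with probability at least $1-Tn^{-2}$,*
$$\|X-L^*\|_\infty\le\max\big\{2^{-T}b,\ \tau_{1/2}(\vartheta^{C_3}T/N)\big\}.$$

The proof is in Appendix E. The algorithm uses one SVD and $O(Tn^2r)$ further operations, counting evaluations of $\phi'$ and $\phi''$. It needs no information about the noise.

## 5 Applications to Noise Models

**Corollary 1.** *Assume the hypotheses of Theorem 1, and put $\delta=\Gamma r/N$.*

*(I) Gross outliers. If $\mathbb P(s=0)>\delta^{1-p/2}$, then $\tau=0$ and recovery is exact.*

*(II) Entries of mixed quality. If $p=1/2$ and $\mathbb P(s\le\sigma)\ge\varepsilon>\delta^{3/4}$, then $\tau\le\sigma\delta^{1/2}\varepsilon^{-2/3}$.*

*(III) Hyper-Laplacian noise. Let the noise density be proportional to $e^{-|x|^\alpha}$, with $0<\alpha<2$ fixed, and let $p=1/2$. Then $\tau=(r/N)^{1/\min(2,\,1+2\alpha)}$ up to constants and powers of $\mu\kappa\Lambda$. This rate is optimal without any added noise.*

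*Proof.* By (2), $\mathcal J_p(u)\ge\mathbb P(s=0)^{2/(2-p)}$ and $\mathcal J_{1/2}(u)\ge\varepsilon^{4/3}\min(1,u/\sigma)^2$. This proves (I) and (II).

For (III), write $e^{-|x|^\alpha}=\mathbb Ee^{-x^2Y}$, where $Y$ is positive stable of index $\alpha/2$ [22]. Then $s=(2Y)^{-1/2}$ under the law of $Y$ reweighted by $Y^{-1/2}$. Since $\mathbb P(Y>y)$ is asymptotic to a constant times $y^{-\alpha/2}$, we get $\mathbb P(s\le x)\asymp x^{1+\alpha}$ as $x\to0$.

Therefore $\mathcal J_{1/2}(u)$ has order $u^{1+2\alpha}$, $u^2\log^2(1/u)$ or $u^2$, according as $\alpha$ is below, equal to or above $1/2$. In each case $\int_0^t\mathcal J_{1/2}(u)\,du/u\asymp\mathcal J_{1/2}(t)$, so Theorem 2(a) applies. ∎

Part (II) is a matrix counterpart of the scalar rate in [14], [15]. For $\alpha<1/2$, the rate in (III) is polynomially faster than the usual $\sqrt{r/N}$, as in the classical problem of locating a cusp [21].

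## 6 Conclusions and Discussions

We gave recovery guarantees for both bilinear factor models, and showed that $1/2$ is the only exponent in $(0,1]$ that attains the resolution limit $\tau_{1/2}$ for all Gaussian scale mixtures.

The results have limits. The noise is independent, identically distributed and symmetric, and Theorem 1 allows only widths and condition numbers up to a small power of $N$. When the noise has an atom, Theorem 2 does not exclude better estimators that rely on unperturbed data. Algorithm 1 reaches the statistical accuracy of (1), up to powers of the rank, but is not claimed to solve (1). Whether the ADMM of [1] reaches this accuracy remains open.

# Supplementary Materials

## Notations

Appendices A–C assume the hypotheses of Theorem 1. Both terms of (1) have degree $p$, so we rescale the data to have $\sigma_r=n$. Then $m(1),v(1)\ge\theta^{-2}$.

We write $x\lessapprox y$ for $x\le\theta^Cy$. The symbol $\Theta$ denotes a fixed power of $\mu\kappa\Lambda$ that may change from line to line. These exponents never depend on $C_0$ or $C_1$. We choose $C_0$ last, so any fixed positive power of $N$ dominates $\theta^C$.

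A *line* is a row or a column. For a matrix $H$, put
$$M(H)=\sum_{ij}m(|H_{ij}|),\qquad\mathcal V(H)=\sum_{ij}v(|H_{ij}|),\qquad R_t(H)^2=\sum_{ij}\min(|H_{ij}|,t)^2 .$$
The functional $R_t$ is subadditive, and $R_t/t$ is nonincreasing in $t$. Also $M=\int R_t^2\,d\nu(t)$, so $M(H+H')\le2M(H)+2M(H')$.

For fixed $X$, put
$$G(X)=\sum_{\Omega}\big(|D_{ij}-X_{ij}|^p-|W_{ij}|^p\big),\qquad\overline G(X)=G(X)-\mathbb EG(X).$$
Lemma 1 gives $\mathbb EG(X)\ge c_1\rho M(X-L^*)$ with an absolute constant $c_1\in(0,1]$. Finally, $\mathrm{top}_K(\Delta)$ is the largest sum of $|\Delta_{ij}|^p$ over at most $K$ observed positions.

## APPENDIX A: Uniform Deviation Bounds

The next proof combines Vapnik–Chervonenkis symmetrization with the counting of sign patterns, which was used for low-rank matrices in [25].

**Lemma 3.** *Consider at most $n^K$ fixed families of pairs $(X,X')$. In each family, let the entries be polynomials of degree at most two in $K$ real parameters. With probability at least $1-n^{-5}$, all these pairs satisfy, with $\Delta=X-X'$,*
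$$|\overline G(X)-\overline G(X')|\le C\Lambda^2\Big(\sqrt{K\rho\,\mathcal V(\Delta)}+\mathrm{top}_K(\Delta)\Big).$$

*Proof.* For $y>0$, let $Z=Z(y)$ count the observed positions with $|D_{ij}-X_{ij}|^p-|D_{ij}-X'_{ij}|^p>y$. Let $Z'$ be the same count for an independent copy of the data.

The set $\{(x,x',y):|x|^p-|x'|^p>y\}$ is semialgebraic. A collection of $\ell$ polynomials of bounded degree in $k$ variables has at most $(C\ell)^k$ sign patterns [24]. Given both copies of the data, the indicators being counted therefore form at most $e^{CK\Lambda}$ patterns as $(X,X',y)$ varies.

Swap the two copies independently at each position. Hoeffding's inequality and a union bound give $|Z-Z'|\le\sqrt{CK\Lambda(Z+Z')}$ for all $(X,X',y)$, except with probability $n^{-6}$. This implies $|\sqrt Z-\sqrt{Z'}|\le\sqrt{CK\Lambda}$.

For fixed $(X,X',y)$ we have $\operatorname{Var}Z'\le\mathbb EZ$. So $|\sqrt{Z'}-\sqrt{\mathbb EZ}|\le2$ with probability at least $3/4$. It follows that, except with probability $2n^{-6}$,
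$$|\sqrt Z-\sqrt{\mathbb EZ}|\le b:=\sqrt{CK\Lambda}\qquad\text{for all }(X,X',y).$$

Put $y_0=\sqrt{\rho\mathcal V(\Delta)}$. Lemma 1 gives $\mathbb EZ\le\min(n^2,y_0^2/y^2)$. Hence
$$|Z-\mathbb EZ|\le\begin{cases}2b\min(n,y_0/y)+\min(Z,b^2),&y\le y_0,\\ y_0^2/y^2+\min(Z,(b+1)^2),&y>y_0.\end{cases}$$
Integrate over $y$, using $\int_0^\infty\min(Z,K)\,dy\le\mathrm{top}_K(\Delta)$. This bounds the deviation of the sum of positive parts of the increments. Exchanging $X$ and $X'$ treats the negative parts. ∎

**Lemma 4.** *With probability at least $1-3n^{-5}$, every line has at most $2N$ observed entries, and the following holds. For all $X,X'$ of rank at most $d$ and all $0<\eta\le1$,*
$$|\overline G(X)-\overline G(X')|\le\eta\rho M(X-X')+\eta^{-1}\theta^CN^{-1/12}\lambda\|X-X'\|_F^p .$$

*Proof.* The first claim is Chernoff's bound. Apply Lemma 3 with $K=4dn$. By (2) and Hölder's inequality, $\mathcal V(\Delta)\le\|\Delta\|_F^{2-2q}M(\Delta)^q$. Young's inequality then gives
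$$C\Lambda^2\sqrt{K\rho\mathcal V(\Delta)}\le\eta\rho M(\Delta)+\eta^{-1}\theta^Cn^{1-p}N^{p/2}\|\Delta\|_F^p .$$

For the other term, we separate light and heavy pairs as in [26]. By the SVD and the Cauchy–Schwarz inequality, $|\Delta_{ij}|\le\|\Delta\|_*x_iy_j$ for some nonnegative unit vectors $x,y$. Round their coordinates up to numbers of the form $2^k/\sqrt n$ with $k\ge0$. Each vector now has squared norm at most $5$ and takes at most $C\Lambda$ values.

Let $\mathcal S\subset\Omega$ have at most $K$ elements. The positions with $x_iy_j\le\sqrt N/n$ contribute at most $4d\sqrt N$ to $\sum_{\mathcal S}x_iy_j$. The others lie in at most $C\Lambda^2$ rectangles $I\times J$. On each rectangle, $x_iy_j$ is a constant $a>\sqrt N/n$ with $a\sqrt{|I||J|}\le5$.

The matrix Bernstein inequality [27] gives $\|\mathbf 1_\Omega-\mathbb E\mathbf 1_\Omega\|\le C\sqrt{N\Lambda}$ with probability at least $1-n^{-5}$. Each rectangle thus contributes at most
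$$a\big(\rho|I||J|+C\sqrt{N\Lambda|I||J|}\big)\le C\sqrt{N\Lambda}.$$
So $\sum_{\mathcal S}|\Delta_{ij}|\lessapprox\sqrt N\|\Delta\|_F$. By Hölder's inequality, $\mathrm{top}_K(\Delta)\lessapprox n^{1-p}N^{p/2}\|\Delta\|_F^p$. Finally, $n^{1-p}N^{p/2}\le N^{-1/12}\lambda$. ∎

## APPENDIX B: Geometry of the Penalty and the Factors

**Lemma 5.** *If $\|X\|_F\lessapprox n$ and $H=X-L^*$, then*
$$n^{2-p}\big(\Phi(X)-\Phi(L^*)\big)\ge\theta^{-C}\|H\|_F^2-\theta^C\|H\|_{\ell_1}.$$

*Proof.* Put $X_0=UU^TXVV^T$, so that $\sigma_i(X_0)\le\sigma_i(X)$ for all $i$. The inequality $x^p-y^p\ge\frac p2x^{p-2}(x^2-y^2)$ for $x>y\ge0$ gives
$$\Phi(X)-\Phi(X_0)\ge\theta^{-C}n^{p-2}\|X-X_0\|_F^2 .$$
Let $a=\|X_0-L^*\|_F=\|U^THV\|_F$. The spread condition gives $a\le2\mu r\|H\|_{\ell_1}/n$. Weyl's inequality gives $\Phi(L^*)-\Phi(X_0)\le rn^{p-1}a$. It remains to use $\|X-X_0\|_F^2=\|H\|_F^2-a^2$ and $a^2\lessapprox na$. ∎

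Put $P=U\Sigma^{1/2}$ and $Q=V\Sigma^{1/2}$. Then $\|P\|^2,\|Q\|^2\le\kappa n$, and
$$\|P_I\|^2,\ \|Q_I\|^2\le\kappa\mu(r+|I|). \tag{3}$$
For a factorization $Y=(P+A)(Q+B)^T$, let $e_1,\dots,e_{2n}$ be the Euclidean norms of the rows of $A$ and $B$. We call these the *line errors*, and put $\Psi(t)=n\sum_k\min(e_k,t)^2$. The next lemma finds one factorization whose line errors are controlled at all scales.

**Lemma 6.** *Let $Y$ have rank at most $r$, and suppose that $E=Y-L^*$ satisfies $\|E\|_F\lessapprox nN^{-1/24}$. Then $Y$ has a factorization with $\Psi(t)\le\Theta R_t(E)^2$ for all $t>0$.*

*Proof.* Put $\gamma=1/(8\mu)$. Call an index set *large* if it omits at most $\gamma n$ indices. By Definition 1, deleting at most $2\gamma n$ rows from $P$ or $Q$ leaves the least singular value at least $\sqrt{n/2}$.

*Candidate factorizations.* For a large set $J$, put $A=E_{:J}Q_J(Q_J^TQ_J)^{-1}$. Then $\|A\|_F\le\sqrt{2/n}\,\|E\|_F$. Hence $P+A=Y_{:J}Q_J(Q_J^TQ_J)^{-1}$ has rank $r$, and its columns span the column space of $Y$. This determines $B$, and we say that the factorization is *attached* to $J$.

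For every large $I$, the identity $(P+A)B^T=E-AQ^T$ gives
$$\|A_I\|_F,\|B_J\|_F\le5\sqrt{\kappa/n}\,\|E_{IJ}\|_F,\qquad\|A\|_F,\|B\|_F\le5\sqrt{\kappa/n}\,\|E\|_F. \tag{4}$$
In particular, $\sum e_k^2\le\gamma n/25$. After deleting at most $2\gamma n$ rows, $P+A$ and $Q+B$ therefore have least singular value at least $\sqrt n/2$.

*A counting bound.* Suppose that an attached factorization has $\|A_I\|_F,\|B_{J'}\|_F\le b\sqrt n$ for some large sets $I,J'$. For any unit vector $x$, more than $\gamma n$ coordinates of $(Q+B)_{J'}x$ have modulus at least $1/4$. Otherwise, deleting them would leave a vector of norm at most $\sqrt n/4$.

Apply this to each row of $A(Q+B)_{J'}^T=E_{:J'}-PB_{J'}^T$, where $\|PB_{J'}^T\|_F\le\sqrt\kappa\,nb$. Argue symmetrically for the columns of $(P+A)_IB^T$. We obtain
$$\Psi(t)\le C\mu\big(R_t(E)^2+\kappa n^2b^2\big)\qquad(t>0). \tag{5}$$

*Choice of factorization.* Among the attached factorizations, choose one that minimizes the $(\lfloor\gamma n\rfloor+1)$-th largest line error. Call this error $t_1$, so that $t_1\le1$. Let $I$ and $J'$ be the rows of $A$ and $B$ with norm at most $t_1$. Both sets are large, so (5) holds with $b=t_1$. This finishes the proof if $t_1=0$.

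Otherwise put $\zeta=\|E_{IJ'}\|_F$ and $R=R_{t_1}(E)$. By minimality, the factorization attached to $J'$ has more than $\gamma n$ line errors of size at least $t_1$. Applying (4) and (5) to it gives
$$\gamma n^2t_1^2\le C\mu(R^2+\kappa^2\zeta^2).$$

Return to the chosen factorization. The set $\mathcal S$ of positions in $I\times J'$ with $|E_{ij}|>t_1$ satisfies $|\mathcal S|t_1^2\le R^2$. Expand $E=AQ^T+PB^T+AB^T$ on $\mathcal S$. Use (3) line by line for the first two terms, and $t_1\le1$ for the third. This gives
$$\zeta^2\le R^2+C\kappa\mu\,t_1^2(rn+|\mathcal S|).$$
Since $r/n$ is small, the last two displays imply $n^2t_1^2\le\Theta R^2$.

For $t\ge t_1$, the lemma now follows from (5). For $t<t_1$, we have $\Psi(t)\le2n^2t^2\le\Theta(t/t_1)^2R^2\le\Theta R_t(E)^2$. ∎

## APPENDIX C: Proof of Theorem 1

We work on the event of Lemma 4. We also apply Lemma 3 for each power of two $k\le2n$, with $K=8kr$. The pairs consist of two matrices of the form $(P+A)(Q+B)^T$, each with fewer than $2k$ nonzero line errors. All these events hold together with probability at least $1-n^{-2}$.

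Let $X$ be a minimizer and put $H=X-L^*$. Comparison with $L^*$ gives
$$c_1\rho M(H)+\lambda\big(\Phi(X)-\Phi(L^*)\big)\le|\overline G(X)|. \tag{6}$$

**Step 1: A coarse bound.** Lemma 4 with $X'=L^*$ turns (6) into
$$\tfrac{c_1}2\rho M(H)+\lambda\big(\Phi(X)-\Phi(L^*)\big)\le\theta^CN^{-1/12}\lambda\|H\|_F^p. \tag{7}$$
We have $\|H\|_F^p\le\Phi(X)+\Phi(L^*)$ and $\Phi(L^*)\lessapprox n^p$. It follows that $\|X\|_F\lessapprox n$ and $M(H)\lessapprox n^2N^{-7/12}$.

Since $m(u)\ge m(1)\min(u,1)^2$, we get $R_1(H)\lessapprox nN^{-1/4}$. By the Cauchy–Schwarz inequality,
$$\|H\|_{\ell_1}\le(n+\|H\|_F)R_1(H)\lessapprox n^2N^{-1/4}.$$
Lemma 5 and (7) now give $\|H\|_F\lessapprox nN^{-1/24}$.

**Step 2: Removing the excess rank.** Let $Y$ be a best rank-$r$ approximation of $X$. Put $z=\|X-Y\|_F\le\|H\|_F$ and $E=Y-L^*$. Take the factorization of Lemma 6, and call its constant $\Theta_0$.

Letting $t\to\infty$ gives $n\sum e_k^2\le\Theta_0\|E\|_F^2$, so $\sum e_k^2\le n$. The identity $E=A(Q+B)^T+PB^T$ gives $\|E\|_{\ell_1}\lessapprox n\sum e_k$. Since $\Phi(X)\ge\Phi(Y)+z^p$, Lemma 5 applied to $Y$ yields
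$$\lambda\big(\Phi(X)-\Phi(L^*)\big)\ge\lambda z^p+N^{5/12}\sum_k\big(\theta^{-C}e_k^2-\theta^Ce_k\big). \tag{8}$$

Let $t_0=\sup\{t\ge0:\Psi(t)\le4\Theta_0z^2\}$, which may be infinite. Set to zero every row of $A$ and $B$ whose norm is at most $t_0$. Call the resulting matrix $Y'$ and its line errors $f_k$. The deleted rows satisfy $n\sum_{e_k\le t_0}e_k^2\le4\Theta_0z^2$. Hence
$$\|X-Y'\|_F\lessapprox z,\qquad\sum_{e_k\le t_0}e_k\lessapprox z .$$

We claim that $n\sum_k\min(f_k,t)^2\le4\Theta_0R_t(H)^2$ for all $t>0$. This is trivial if $t_0=\infty$. For $t\ge t_0$, it follows from
$$4\Theta_0z^2\le\Psi(t)\le2\Theta_0\big(R_t(H)^2+z^2\big).$$
For $t\le t_0$, the left side of the claim is proportional to $t^2$, while $R_t/t$ is nonincreasing. So the claim holds there too. Integrating against $\nu$ gives
$$n\sum_km(f_k)\le\Theta M(H). \tag{9}$$

Expand $Y'-L^*$ as we expanded $E$, and apply Jensen's inequality to each line. This gives $M(Y'-L^*)\le C\kappa n\sum m(f_k)$. Thus $M(X-Y')\le\Theta M(H)$, and Lemma 4 gives
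$$|\overline G(X)-\overline G(Y')|\le\tfrac{c_1}2\rho M(H)+\theta^CN^{-1/12}\lambda z^p .$$
Also $N^{5/12}z=\lambda z^p(z/n)^{1-p}\lessapprox N^{-1/72}\lambda z^p$. The term $\lambda z^p$ in (8) therefore absorbs all other terms containing $z$. From (6) we obtain
$$\tfrac{c_1}2\rho M(H)+\theta^{-C}N^{5/12}\sum_kf_k^2\le|\overline G(Y')|+\theta^CN^{5/12}\sum_kf_k. \tag{10}$$

**Step 3: The cost of one line.** Fix $t>\tau$. For $u\ge t$ we have $m(u)^2\ge(\Gamma r/N)v(u)$. Together with (2), this gives
$$\sqrt{rNv(u)}+ru^p\le2\Gamma^{-1/2}Nm(u). \tag{11}$$

Define $w(e)=Nm(\max(e,t))+N^{5/12}e^2$. For $e\le1$, we have $w(e)\ge\sqrt{Nv(e)}\ge e\sqrt{Nv(1)}$. For $e\ge1$, we have $w(e)\ge Nm(1)e^{1/2}+e^2\ge(Nm(1))^{2/3}e$. Therefore
$$N^{1/2}e\lessapprox w(e)\quad(e\ge0),\qquad N^{2/3}e\lessapprox w(e)\quad(e\ge1). \tag{12}$$

Next use the identities
$$(xe)^{1/2}=N^{-1/12}(N^{1/2}x)^{1/2}(N^{-1/3}e)^{1/2},\qquad(xe)^{2/3}=N^{-5/36}(N^{1/2}x)^{2/3}(N^{-7/12}e^2)^{1/3}.$$
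With (12) and the definition of $w$, they give
$$(xe)^p\lessapprox N^{-1/12}\big(w(x)+w(e)/N\big)\qquad(x\ge0,\ e\ge1). \tag{13}$$

**Step 4: Chaining over lines.** Number the lines so that $f_1\ge\dots\ge f_{2n}$. Let $Y_k$ retain only the factor errors on lines with index below $k$. Then $Y_1=L^*$, and $Y_k=Y'$ for $k>2n$. For each power of two $k\le2n$, put $\Delta_k=Y_{2k}-Y_k$ and $K=8kr$.

The matrix $\Delta_k$ is supported on at most $k$ lines, and $\|\Delta_k\|_F^2\le C\kappa knf_k^2$. Jensen's inequality gives $\mathcal V(\Delta_k)\le C\kappa kn\,v(f_k)$.

To bound $\mathrm{top}_K(\Delta_k)$, split $\Delta_k$ into its parts linear and quadratic in the factor errors. By (3), the squares of the linear part on any $K$ positions sum to at most $C\kappa\mu Kf_k^2$. Its $p$-th powers on these positions thus sum to at most $\Theta Kf_k^p$.

An entry of the quadratic part has modulus at most $f_kf_l$, where $l$ is one of the two lines through it. If $f_l\le1$, it contributes at most $f_k^p$. Otherwise we apply (13), noting that each line contains at most $2N$ observed positions. Hence
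$$\mathrm{top}_K(\Delta_k)\le\Theta krf_k^p+\theta^CN^{-1/12}\Big(k\,w(f_k)+\sum_lw(f_l)\Big).$$

Every nonnegative nondecreasing function $g$ satisfies $\sum_{k=1,2,4,\dots}k\,g(f_k)\le2\sum_lg(f_l)$. Summing Lemma 3 over $k$ and using (11), we get
$$|\overline G(Y')|\le\Theta\Gamma^{-1/2}N\sum_km(\max(f_k,t))+\theta^CN^{-1/12}\sum_kw(f_k).$$

**Step 5: Conclusion.** By (12), the last term of (10) is also at most $\theta^CN^{-1/12}\sum w(f_k)$. The quadratic part of this sum is absorbed by the left side of (10). Put $\epsilon=\Theta\Gamma^{-1/2}+\theta^CN^{-1/12}$. Using (9), we obtain
$$\tfrac{c_1}2\rho M(H)\le\epsilon N\sum_km(\max(f_k,t))\le\epsilon\rho\big(\Theta M(H)+2n^2m(t)\big).$$

Choose $C_1$, and then $C_0$, large enough that this implies $M(H)\le n^2m(t)/(\mu\Lambda)$. Since $m(u)\ge(u/t)^pm(t)$ for $u\ge t$, we conclude that
$$\sum_{|H_{ij}|>t}|H_{ij}|^p\le n^2t^p/(\mu\Lambda).$$
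The event used above does not depend on $t$. Letting $t\downarrow\tau$ proves the theorem. ∎

## APPENDIX D: Proof of Theorem 2

Let $\mathrm{MI}(x)$ be the mutual information between an $\mathcal N(0,x^2)$ variable and its sum with the noise. Suppose first that $s$ is bounded, and that the noise is $W+\mathcal N(0,\epsilon^2)$ with $0<\epsilon\le t$.

De Bruijn's identity says that the entropy of $W+\mathcal N(0,u^2)$ has derivative $u\mathcal I_u$. Since $\mathcal I_u$ is nonincreasing, Lemma 2 gives
$$\mathrm{MI}(x)=\int_\epsilon^{\sqrt{\epsilon^2+x^2}}u\mathcal I_u\,du\le12\int_\epsilon^t\mathcal J_{1/2}(u)\frac{du}u+6\mathcal J_{1/2}(t)\frac{x^2}{t^2}.$$
Mutual information is lower semicontinuous under weak convergence. The upper bound therefore extends to unbounded $s$ by truncation, and then to $\epsilon=0$. Take $\epsilon=0$ in case (a) and $\epsilon=t$ in case (b). In both cases,
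$$\mathrm{MI}(x)\le12c_0(r/N)(1+x^2/t^2).$$

Let $b_i$ be row $i$ of $B$. The other rows of the data are independent of $b_i$ and of row $i$. The variances $x_j^2$ of $L_{ij}$ sum over $j$ to $(300t)^2n$. The observations in row $i$ are independent given $b_i$. So the mutual information between $b_i$ and the data is at most $\rho\sum_j\mathrm{MI}(x_j)$, which is at most $r$ when $c_0$ is small.

A volume estimate shows that every ball of radius $3t$ has probability at most $(3\sqrt e/300)^r\le e^{-4r}$ under the law of $b_i$. Fano's inequality in its small-ball form [28] then gives, for any estimator $\widehat b$,
$$\mathbb P(\|\widehat b-b_i\|\le3t)\le(r+\log2)/(4r)\le1/2 .$$

Given $\widehat L$, choose $\widehat b$ to minimize the number of $j$ with $|\widehat L_{ij}-L^*_{ij}-\sqrt n(V\widehat b)_j|>t$. Suppose that row $i$ of $\widehat L$ has at most $n/(16\mu)$ errors above $t$. Then $\sqrt nV(\widehat b-b_i)$ exceeds $2t$ in modulus on at most $n/(8\mu)$ coordinates. Delete these coordinates and use Definition 1. We get $\sqrt{n/2}\,\|\widehat b-b_i\|\le2t\sqrt n$, so $\|\widehat b-b_i\|\le3t$.

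Each row therefore has more than $n/(16\mu)$ errors with probability at least $1/2$. Summing over the rows proves the theorem. ∎

It remains to check that $L$ inherits the hypotheses of Theorem 1 from $L^*$. Under those hypotheses, (2) gives $t\le\theta^2\sqrt{r/N}\,\sigma_r/n$. Write $L=(U+\sqrt nB\Sigma^{-1})\Sigma V^T$. With probability at least $1-n^{-3}$, all rows of $\sqrt nB\Sigma^{-1}$ have norm at most $1/(2\sqrt n)$. Then $\mu$, $\kappa$ and $\theta$ change only by constant factors, also in case (b). Enlarging $C_0$ and $C_1$ absorbs these factors.

## APPENDIX E: Proof of Theorem 4

Here $p=1/2$, and the data are not rescaled. Put $\tau=\tau_{1/2}(\vartheta^{C_3}T/N)$ with $C_3=12C_2$. We may assume $\vartheta^{C_3}T<N$, since otherwise $\tau=\infty$. By Chernoff's bound, the batches together use at most $2\eta n$ positions of each line, except with probability $n^{-5}$.

Call a stage *good* if $u>\tau$. Consider a good stage that starts with $H=X-L^*$ satisfying $\|H\|_\infty\le t$, and condition on the earlier batches. Each unused position belongs to $\Omega_k$ independently, with a common probability $\rho'\ge\eta\rho/(T+1)$, and carries fresh noise. Writing $\mathcal J=\mathcal J_{1/2}(u)$, we have $\rho'n\mathcal J\ge\eta^{-10}$.

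**Moments.** The function $\phi$ is smooth and even, with bounded derivatives and $\phi''(0)>0$. It satisfies $|\phi'(x)|+|\phi''(x)|\le C(1+|x|)^{-1/2}$.

Put $\tilde s=\sqrt{s^2+u^2}$ and $g=\phi''(0)\mathbb E\tilde s^{-3/2}\ge c\,m(u)/u^2$. Since $\mathbb E\psi_u(W-h)=\mathbb E\psi_{\tilde s}(-h)$, we have for $|h|\le\eta u$
$$\mathbb E\psi_u(W-h)=-gh(1+O(\eta)),\qquad\mathbb E\psi_u'(W-h)=g(1+O(\eta)).$$

Let $a=\min(1,u/s)$. The density bound for $\xi$ gives $\mathbb E[u/(u+|W-h|)\mid s]\le a(1+\log(1/a))$. Since $\mathbb Ea=v(u)/u\ge\mathcal J\ge1/n$, concavity gives
$$\mathbb E(u+|W-h|)^{-1}\le\Lambda v(u)/u^2 .$$

**The Newton step.** Let $\Xi$ and $\Xi'$ be the centered versions of $\mathcal P_{\Omega_k}\psi_u(D-X)/(\rho'g)$ and $u\mathcal P_{\Omega_k}\psi_u'(D-X)/(\rho'g)$. Each has independent entries, bounded by $Cu/(\rho'\mathcal J)$ and with variance at most $C\Lambda u^2/(\rho'\mathcal J)$.

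The scalar and matrix Bernstein inequalities give $\|\Xi\|\le\eta nt$. They also give $\|\Xi y\|_\infty\le\eta nt\|y\|_\infty$ for any fixed vector $y$, and likewise for $\Xi^T$ and $\Xi'$. Each bound fails with probability at most $n^{-5}$.

Taking $y$ to be the all-ones vector for $\Xi'$ shows that $\widehat g=\rho'g(1+O(\eta))$. Consequently
$$E:=Z-L^*=(\rho'g/\widehat g)\,\Xi+E_1,$$
where $E_1$ has entries $O(\eta t)$ on unused positions and $O(t)$ on previously used ones. Every line of $E_1$ has $\ell_1$ norm at most $C\eta nt$. Hence, for fixed $y$,
$$\|E\|\le C\eta nt,\qquad\|Ey\|_\infty,\ \|E^Ty\|_\infty\le C\eta nt\|y\|_\infty. \tag{14}$$

**Stage zero.** Here $\|E\|\le C\eta\vartheta\sigma_r$. By Wedin's theorem, the computed singular vector matrices are within Frobenius distance $1/2$ of rotations of $U$ and $V$. The rows of $U$ and $V$ have norm at most $\sqrt{2\vartheta/n}$, so the trimming does not increase this distance. Thus $\widehat U^TU$ and $\widehat V^TV$ have least singular value at least $1/2$.

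The formula for $X'$ is unchanged when $\widehat U$ and $\widehat V$ are multiplied on the right by invertible matrices. We may therefore assume that $\widehat U^TU=\widehat V^TV=I_r$, and that all their rows have norm at most $C\sqrt{\vartheta/n}$.

**Later stages.** Put $F=\widehat U^TE\widehat V$, $A=E\widehat V-UF$ and $B=E^T\widehat U-VF^T$. Apply (14) to the columns of $\widehat U$ and $\widehat V$, which are fixed by the conditioning. The rows of $A$ and $B$ have norm at most $\vartheta^C\eta t\sqrt n$, and $\|F\|\le\vartheta^C\eta tn\le\sigma_r/2$. Direct expansion gives
$$X'-L^*=UFV^T+AV^T+UB^T+A(\Sigma+F)^{-1}B^T .$$
Since $tn\le\vartheta\sigma_r$, every entry is at most $\vartheta^C\eta t\le t/2$ in modulus when $C_2$ is large. Clipping cannot increase these errors, because $\|X-L^*\|_\infty\le t$.

By induction, every good stage with $k\ge1$ halves the error bound. The total failure probability is at most $Tn^{-2}$. If all stages are good, the final error is at most $2^{-T}b$.

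Otherwise, consider the first stage $k\ge1$ that is not good. It starts with error at most $t\le\eta\tau$, and all remaining updates together move each entry by at most $2t$. The final error is then at most $3\eta\tau\le\tau$. ∎
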